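# Saturated critical sequences and directional Hölder metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai, Tron and Tinh proved that a closed multifunction between Banach spaces is metrically subregular of order $\gamma$ in a given direction if it has no critical sequence, that is, no sequence in that direction along which both the residual and a coderivative are suitably small. This condition is not necessary, even for one polynomial inequality in two variables. We show that it suffices to exclude the *saturated* critical sequences, whose neighbours with comparable and no larger residual are all asymptotically critical. For normal cones contained in Clarke's, the weaker condition is also necessary for mappings $g-F$ in two cases. The first is in Banach spaces, with $F$ convex, $g\in C^{1,\alpha}$ and $(1+\alpha)\gamma\ge1$. The second is in Euclidean spaces, with $F$ semialgebraic, $g\in C^k$ and $k\gamma\ge 1$, provided that $F$ is convex or the residual is continuous. Both smoothness thresholds are sharp. For finitely many $C^k$ constraints satisfying a rank condition at the reference point, we reduce subregularity of order $1/k$ to a test at the local minimizers of the residual along a finite-dimensional subspace.

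**Mathematics Subject Classification:** 49J52, 49J53, 90C30, 14P10.

**Key words:** Error bound, Directional Hölder metric subregularity, Coderivative, Critical sequence, Quantitative Sard theorem, Tangent cone.

## 1 Introduction

Let $X,Y$ be Banach spaces and let $G:X\rightrightarrows Y$ have a closed graph. We consider the generalized equation
$$0\in G(x)$$
near a point $\bar x$ of its solution set $S:=G^{-1}(0)$. Any other fixed right-hand side reduces to $0$ by translation. We wish to estimate $d(x,S)$ by a power of the residual $d(0,G(x))$ when $x$ approaches $\bar x$ in a direction $u\in X$. Put
$$U_\delta:=B(\bar x,\delta)\cap\big(\bar x+\operatorname{cone}B(u,\delta)\big).$$

**Definition 1** ([14]). Let $\gamma\in(0,1]$. The mapping $G$ is *metrically $\gamma$-subregular at $(\bar x,0)$ in direction $u$* if there are $\tau,\delta>0$ such that
$$d(x,S)\le\tau\, d(0,G(x))^\gamma\qquad (x\in U_\delta). \tag{1}$$

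We shall say briefly that $G$ is $\gamma$-subregular in direction $u$. The case $u=0$ is ordinary Hölder subregularity.

Coderivative conditions for such estimates were developed by Gfrerer [7, 8], Li and Mordukhovich [11], Ngai and Tinh [13] and Kruger [10]. Second-order conditions for error bounds appear in Wu and Ye [16]. The main theorem of Ngai, Tron and Tinh [14, Theorem 11] gives (1) whenever
$$(0,0)\notin \mathrm{SCr}^\gamma G(\bar x,0)(u). \tag{2}$$
Condition (2) excludes all *critical sequences*, whose definition is given in Section 3. It is necessary for convex multifunctions and, when $\gamma=1$, for smooth-convex ones [14, Propositions 14 and 15]. Related converses are known for isolated minimizers of semialgebraic functions [15], and for weakly convex functions whose quadratic growth dominates their nonconvexity [12].

In general, however, a Hölder error bound does not imply the corresponding gradient inequality [2]. For instance, the inequality $x_1^3-x_2^2\le0$ of [14, Example 32] is $1/2$-subregular, although $(1/n,0)$ is a critical sequence for it. The known general characterizations are of a different kind. They use the nonlocal slope, which asks for a quantified decrease of the residual, or they involve the unknown distance to $S$; see [10] and Cuong and Kruger [4].

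Our purpose is to close this gap for smooth-convex and semialgebraic systems. In the example, the gradient of $x_1^3-x_2^2$ is large enough near the points $(1/n,n^{-3/2}/2)$, which are close to the critical sequence and have no larger residual. We show that one such neighbour makes a critical sequence harmless. A critical sequence with no such neighbour is called *saturated*. The main results are as follows.

- For every closed multifunction between Banach spaces, the absence of saturated critical sequences implies (1). This is Theorem 5, which contains [14, Theorem 11].
- For normal cones contained in Clarke's, the converse holds for $G=g-F$ in Banach spaces if $F$ is convex, $g\in C^{1,\alpha}$ and $(1+\alpha)\gamma\ge1$. It also holds in Euclidean spaces if $F$ is semialgebraic, $g\in C^k$, $k\gamma\ge1$, and either $F$ is convex or the residual is continuous. This is Theorem 7.

In particular, we characterize directional $1/2$-subregularity for all the $C^2$ smooth-convex systems treated by a sufficient condition in [14, Theorem 26]. We also characterize every order for polynomial systems in finitely many variables. The converse does not hold for arbitrary closed multifunctions, and Examples 10 and 11 mark its limits.

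Section 2 treats error bounds. Section 3 contains the two main theorems. Section 4 gives two more concrete tests, one of which rests on a rank condition for derivatives up to order $k$ at $\bar x$. Section 5 applies the results to tangent vectors.

## 2 Directional error bounds and floor sequences

Let $\psi:X\to[0,+\infty]$ be lower semicontinuous, with $S=\{\psi=0\}$ and $\bar x\in S$. We say that $\psi$ has an *error bound in direction $u$* if $d(\cdot,S)\le\tau\psi$ on $U_\delta$ for some $\tau,\delta>0$.

Conditions on sequences are required only for large $n$. We write $x_n\to_u\bar x$ if $x_n\ne\bar x$ and each $U_\delta$ contains $x_n$ for large $n$. This convergence is preserved when $x_n$ is changed by $o(\|x_n-\bar x\|)$.

**Definition 2.** Let $(x_n)$ satisfy $0<\rho_n:=\psi(x_n)<+\infty$.

(i) A sequence $(z_n)$ is a *lower neighbour* of $(x_n)$ if
$$\|z_n-x_n\|=O(\rho_n),\qquad 0<\liminf_{n}\frac{\psi(z_n)}{\rho_n}\le\limsup_{n}\frac{\psi(z_n)}{\rho_n}\le1 .$$

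(ii) A sequence $(z_n)$ is *equivalent* to $(x_n)$ if $\|z_n-x_n\|+|\psi(z_n)-\rho_n|=o(\rho_n)$.

(iii) The sequence $(x_n)$ is a *floor sequence* if $x_n\to_u\bar x$ and, for every $R>0$,
$$\inf\{\psi(z):\|z-x_n\|\le R\rho_n\}=(1-o(1))\rho_n. \tag{3}$$

Equivalent sequences are lower neighbours of each other. By (3), a floor sequence satisfies
$$\rho_n=o(d(x_n,S)),\quad\text{and hence}\quad \rho_n=o(\|x_n-\bar x\|). \tag{4}$$

The first part of the next lemma is the usual application of Ekeland's principle [6]. The second part lets us reuse its conclusion at every lower neighbour.

**Lemma 3.** *(i) The function $\psi$ has no error bound in direction $u$ if and only if it has a floor sequence.*

*(ii) Every lower neighbour $(z_n)$ of a floor sequence $(x_n)$ is a floor sequence, and $\psi(z_n)/\psi(x_n)\to1$.*

*Proof.* (i) A floor sequence excludes an error bound by (4). Conversely, if there is no error bound, choose $a_n\in U_{1/n}$ with $\psi(a_n)<n^{-2}d(a_n,S)$. Ekeland's principle gives $x_n$ with $\psi(x_n)\le\psi(a_n)$ and
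$$\|x_n-a_n\|\le \frac{d(a_n,S)}n,\qquad \psi(z)\ge\psi(x_n)-\frac{\|z-x_n\|}n\quad(z\in X).$$
The first inequality shows that $x_n\to_u\bar x$ and that $x_n\notin S$ for $n\ge2$. The second gives (3).

(ii) By (3), $\liminf\psi(z_n)/\rho_n\ge1$, so this ratio tends to $1$. By (4), $z_n\to_u\bar x$. For each $R$ there is $R'$ such that $\bar B(z_n,R\psi(z_n))\subset\bar B(x_n,R'\rho_n)$ for large $n$. Thus (3) holds for $(z_n)$. □

## 3 Coderivative characterizations of directional Hölder metric subregularity

From now on,
$$\varphi(x):=\liminf_{x'\to x}d(0,G(x')),\qquad \psi:=\varphi^\gamma,$$
so that $\varphi$ is the lower semicontinuous envelope of the residual. Closedness of the graph gives $S=\{\psi=0\}$. Since $U_\delta\setminus\{\bar x\}$ is open, $G$ is $\gamma$-subregular in direction $u$ exactly when $\psi$ has an error bound in that direction [14, Proposition 8].

### 3.1 The sufficient condition

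We use a subdifferential $\partial$ on $X\times Y$ with the following properties.

(P1) For a convex Lipschitz function $h$, $\partial h$ is contained in the subdifferential of convex analysis.

(P2) Let $f$ be lower semicontinuous, let $h$ be convex and Lipschitz, and let $f+h$ have a finite local minimum at $w$. For each $\eta>0$ there are $w',w''\in B(w,\eta)$ with $|f(w')-f(w)|<\eta$, and elements of $\partial f(w')$ and $\partial h(w'')$ whose sum has norm less than $\eta$.

(P3) For a closed set $A$ with indicator function $\delta_A$, the set $N(A,w):=\partial\delta_A(w)$ is a cone.

These properties follow from the assumptions of [14]. They hold for the Clarke subdifferential in Banach spaces and for the Fréchet subdifferential in Asplund spaces. As usual, $x^*\in D^*G(x,y)(y^*)$ means $(x^*,-y^*)\in N(\operatorname{gph}G,(x,y))$.

**Definition 4.** A sequence $x_n\to_u\bar x$ with $0<\psi(x_n)=o(\|x_n-\bar x\|)$ is *critical* (of order $\gamma$, in direction $u$) if there are $y_n\in G(x_n)$, unit vectors $y_n^*\in Y^*$ and $x_n^*\in D^*G(x_n,y_n)(y_n^*)$ such that
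$$\frac{\|y_n\|}{\varphi(x_n)}\to1,\qquad \frac{\langle y_n^*,y_n\rangle}{\|y_n\|}\to1,\qquad \|y_n\|^{\gamma-1}\|x_n^*\|\to0. \tag{5}$$
A critical sequence is *saturated* if each of its lower neighbours is equivalent to a critical sequence.

Given a critical sequence, put $t_n=\|x_n-\bar x\|$ and $v_n=t_n^{-1/\gamma}y_n$. Then
$$\big(v_n,\ t_n^{(\gamma-1)/\gamma}\|v_n\|^{\gamma-1}x_n^*\big)\to(0,0),$$
and so $(0,0)\in\mathrm{SCr}^\gamma G(\bar x,0)(u)$ by [14, Definition 10]. Hence (2) implies the hypothesis of the following theorem.

**Theorem 5.** *Let $G$ be a closed multifunction between Banach spaces, let $0\in G(\bar x)$, $u\in X$ and $\gamma\in(0,1]$, and let $\partial$ satisfy (P1)–(P3). If there is no saturated critical sequence, then $G$ is $\gamma$-subregular in direction $u$.*

*More precisely, if subregularity fails, there is a saturated critical sequence which is also a floor sequence.*

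The proof uses the standard passage from approximate minimality to coderivatives, as in [13, 14]. We need to control the displacement at the scale of the residual.

**Lemma 6.** *Every floor sequence is equivalent to a critical sequence.*

*Proof.* Let $(x_n)$ be a floor sequence. Fix a large $n$ and write $r=\varphi(x_n)$ and $\rho=r^\gamma$. By (3) we can choose $\delta=\delta_n\in(0,1/8)$, with $\delta_n\to0$, such that
$$\varphi\ge(1-\delta^2)r\quad\text{on }\bar B(x_n,\rho).$$
Take $(a,b)\in\operatorname{gph}G$ with $\|a-x_n\|<\delta\rho$ and $\|b\|<(1+\delta^2)r$.

The set $Z=\operatorname{gph}G\cap(\bar B(x_n,\rho)\times Y)$ is complete for the metric $(r/\rho)\|x-x'\|+\|y-y'\|$, and $\|y\|\ge(1-\delta^2)r$ on $Z$. Ekeland's principle gives $(a',b')\in Z$, with $\|a'-a\|\le2\delta\rho$ and $\|b'\|\le\|b\|$, which minimizes
$$h(x,y)=\|y\|+\delta\|y-b'\|+\frac{\delta r}{\rho}\|x-a'\|$$
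on $Z$. As $\|a'-x_n\|<\rho$, this point is a local minimizer of $\delta_{\operatorname{gph}G}+h$.

Apply (P2) with $\eta=\delta\min\{1,r,\rho,r/\rho\}$. We obtain points $(x,y)\in\operatorname{gph}G$ and $(x'',y'')$ within $\eta$ of $(a',b')$, and a normal $(p,-q)\in N(\operatorname{gph}G,(x,y))$. Since $y''\ne0$, (P1) gives a unit vector $e\in Y^*$ with
$$\langle e,y''\rangle=\|y''\|,\qquad\|q-e\|\le2\delta,\qquad\|p\|\le2\delta r/\rho .$$
Moreover,
$$\|x-x_n\|\le4\delta\rho,\qquad (1-\delta^2)r\le\varphi(x)\le\|y\|\le(1+2\delta)r,\qquad\langle e,y\rangle\ge\|y\|-4\delta r.$$
The points $x$ therefore form a sequence equivalent to $(x_n)$. By (4) and (P3) it is critical, with data $y$, $y^*=q/\|q\|$ and $x^*=p/\|q\|$. □

*Proof of Theorem 5.* Suppose that subregularity fails. By Lemmas 3(i) and 6, some critical sequence $(x_n)$ is equivalent to a floor sequence. By Lemma 3(ii), $(x_n)$ and all its lower neighbours are floor sequences. Applying Lemma 6 to each lower neighbour shows that $(x_n)$ is saturated. □

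### 3.2 Necessity for smooth-convex and semialgebraic systems

In this subsection we assume in addition:

(P4) The cone $N$ is contained in the Clarke normal cone $N^c$.

A multifunction is called convex, or semialgebraic, when its graph is.

**Theorem 7.** *Assume (P1)–(P4). Let $G=g-F$, where $g:X\to Y$ is continuous and $F:X\rightrightarrows Y$ is closed. Let $0\in G(\bar x)$, $u\in X$ and $\gamma\in(0,1]$. Suppose that one of the following holds.*

*(a) $X,Y$ are Banach spaces, $F$ is convex, and $g$ is $C^{1,\alpha}$ near $\bar x$, where $0<\alpha\le1$ and $(1+\alpha)\gamma\ge1$.*

*(b) $X,Y$ are Euclidean spaces, $F$ is semialgebraic, and $g$ is $C^k$ near $\bar x$ for an integer $k\ge1/\gamma$. Moreover, either $F$ is convex or $\varphi$ is finite and continuous near $\bar x$.*

*Then $G$ is $\gamma$-subregular in direction $u$ if and only if it has no saturated critical sequence of order $\gamma$ in direction $u$.*

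Case (b) covers all systems $g(x)\in C$ with $g\in C^k$ and $C$ closed and semialgebraic, including complementarity and semidefinite constraints. With $g=0$, it covers all continuous semialgebraic maps at every order.

For (b) we adapt Yomdin's argument for the quantitative Sard theorem [17]. It uses the following known facts.

**Fact 8.** *(i) A closed semialgebraic set $A$ has a finite partition into semialgebraic $C^1$ manifolds, called strata, such that $N^c(A,w)$ is orthogonal at each $w\in A$ to the stratum containing $w$. This is the projection formula of [1], applied to $\delta_A$.*

*(ii) For a semialgebraic family of subsets of a fixed Euclidean ball, there are positive constants $K\in\mathbb N$ and $\ell$ with the following property. Each member has at most $K$ connected components, and any two points of a component are joined within it by a semialgebraic path of length at most $\ell$ [18, Chapter 4].*

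*Proof of Theorem 7.* Sufficiency is Theorem 5. For necessity, suppose that $G$ is $\gamma$-subregular in direction $u$ and that $(x_n)$ is a saturated critical sequence. Put $r_n=\varphi(x_n)$ and $\rho_n=r_n^\gamma$. There are $\tau>0$ and $s_n\in S$ with $\|s_n-x_n\|\le\tau\rho_n$. Set
$$z_n(\theta)=x_n+\theta(s_n-x_n).$$

*Step 1: critical sequences at all intermediate levels.* We claim that $\varphi$ is continuous on the segment $[x_n,s_n]$. This needs proof only when $F$ is convex.

In that case let $D(\cdot,z)$ be the lower semicontinuous envelope of $d(z,F(\cdot))$. It is convex, and $D(x,z)\le D(x,z')+\|z-z'\|$. Also $\varphi(x)=D(x,g(x))$. A lower semicontinuous convex function which is finite at both ends of a segment is continuous on that segment. Together with the Lipschitz dependence on $z$, this proves the claim.

For $c\in(0,1)$ we can therefore choose $\theta_n(c)\in(0,1)$ with $\varphi(z_n(\theta_n(c)))=cr_n$. These points form a lower neighbour of $(x_n)$. By saturation, it is equivalent to a critical sequence $(w_n)$. This sequence and its data, which depend on $c$, satisfy
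$$\begin{gathered}\|w_n-z_n(\theta_n(c))\|=o(\rho_n),\qquad \|x_n^*\|=o(r_n/\rho_n),\\ \|y_n\|=(c+o(1))r_n,\qquad\langle y_n^*,y_n\rangle=(c+o(1))r_n.\end{gathered} \tag{6}$$

For $x$ near $\bar x$, the map $(x,z)\mapsto(x,g(x)-z)$ is a $C^1$ diffeomorphism carrying $\operatorname{gph}F$ onto $\operatorname{gph}G$. By (P4) and the change of variables rule for Clarke normals,
$$\big(x_n^*-Dg(w_n)^*y_n^*,\ y_n^*\big)\in N^c\big(\operatorname{gph}F,(w_n,g(w_n)-y_n)\big). \tag{7}$$

*Step 2: case (a).* By convexity, (7) gives, for all $(x,y)\in\operatorname{gph}G$,
$$\langle y_n^*,y\rangle\ge\langle y_n^*,y_n\rangle+\langle x_n^*,x-w_n\rangle+\langle y_n^*,g(x)-g(w_n)-Dg(w_n)(x-w_n)\rangle .$$
Hence, with a constant $M$ depending only on $g$, we have for all $x$ near $\bar x$
$$\varphi(x)\ge\langle y_n^*,y_n\rangle-\|x_n^*\|\,\|x-w_n\|-M\|x-w_n\|^{1+\alpha}. \tag{8}$$
Insert $x=z_n(\theta_n(c'))$, and use (6) and $\rho_n^{1+\alpha}\le r_n$. Since $c$ and $c'$ can be interchanged, we obtain
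$$|c-c'|\le M\tau^{1+\alpha}|\theta_n(c)-\theta_n(c')|^{1+\alpha}+o(1).$$
Fix $K\in\mathbb N$ and consider the levels $c_j=j/(K+2)$, $j=1,\dots,K+1$. For each $n$, two of the numbers $\theta_n(c_j)$ are within $1/K$ of each other. Letting $n\to\infty$ gives
$$\frac1{K+2}\le M\tau^{1+\alpha}K^{-1-\alpha},$$
which is false for large $K$.

*Step 3: case (b).* Stratify $\operatorname{gph}F$ as in Fact 8(i). Let $P_n$ be the Taylor polynomial of $g$ of degree $k$ at $x_n$. Since $\rho_n^k\le r_n$ and $D^kg$ is continuous at $\bar x$, we have, uniformly on $\bar B(x_n,(\tau+1)\rho_n)$,
$$\|g-P_n\|=o(r_n),\qquad\|Dg-DP_n\|=o(r_n/\rho_n). \tag{9}$$

For $\varepsilon>0$, let $A_n(\varepsilon)$ be the set of pairs $(\xi,v)$, with $\|\xi\|\le\tau+1$ and $0<\|v\|\le1$, which have the following two properties. First, the point $(x,z)$ given by
$$x=x_n+\rho_n\xi,\qquad z=P_n(x)-r_nv$$
lies in $\operatorname{gph}F$. Second, there are $x^*,y^*$ with
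$$\|x^*\|\le\varepsilon r_n/\rho_n,\qquad\big\|y^*-v/\|v\|\big\|\le\varepsilon,$$
such that $(x^*-DP_n(x)^*y^*,y^*)$ is orthogonal at $(x,z)$ to the stratum containing this point.

All these sets belong to one semialgebraic family, whose parameters are $\varepsilon,x_n,\rho_n,r_n$ and the coefficients of $P_n$. Fact 8(ii) provides constants $K$ and $\ell$ independent of $n$ and $\varepsilon$.

Consider a semialgebraic path $(\xi(s),v(s))$ in $A_n(\varepsilon)$. Except at finitely many $s$, it is $C^1$ and $(\dot x,\dot z)$ is tangent to the stratum containing $(x,z)$. Orthogonality then gives
$$r_n\langle y^*,\dot v\rangle=\langle y^*,DP_n(x)\dot x-\dot z\rangle=\rho_n\langle x^*,\dot\xi\rangle .$$
Consequently,
$$\Big|\frac{d}{ds}\|v\|\Big|\le|\langle y^*,\dot v\rangle|+\varepsilon\|\dot v\|\le\varepsilon\big(\|\dot\xi\|+\|\dot v\|\big).$$
Thus $\|v\|$ varies by at most $2\varepsilon\ell$ on each component of $A_n(\varepsilon)$. Fix $\varepsilon$ with $2\varepsilon\ell<1/(K+2)$.

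For $c\in(0,1)$, take the data in (6) and put
$$\xi_n=\frac{w_n-x_n}{\rho_n},\qquad v_n=\frac{P_n(w_n)-g(w_n)+y_n}{r_n}.$$
By (6) and (9), $\|v_n\|\to c$. Because the norm is Euclidean, we also have $y_n^*-v_n/\|v_n\|\to0$. Now (7) shows that $(\xi_n,v_n)\in A_n(\varepsilon)$ for large $n$, with
$$y^*=y_n^*,\qquad x^*=x_n^*+(DP_n(w_n)-Dg(w_n))^*y_n^*.$$
Apply this to $c_j=j/(K+2)$, $j=1,\dots,K+1$. For large $n$, the resulting $K+1$ points lie in distinct components of $A_n(\varepsilon)$. This contradicts the choice of $K$. □

The neighbours used above have smaller residual than $x_n$. For equations of order $1/2$ with a Hilbert target, neighbours with asymptotically the *same* residual already give a characterization.

**Proposition 9.** *Assume (P1)–(P4). Let $X$ be a Banach space, $Y$ a Hilbert space, and $g:X\to Y$ a continuous map which is $C^2$ near a zero $\bar x$. Then $g$ is $1/2$-subregular in direction $u$ if and only if every critical sequence $(x_n)$ of order $1/2$ has a lower neighbour $(z_n)$ which is not equivalent to a critical sequence and satisfies $\|g(z_n)\|/\|g(x_n)\|\to1$.*

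*Proof.* Sufficiency follows from Theorem 5. For necessity, define $r_n$ and $z_n(\theta)$ as above, now for $\theta\in\mathbb R$. Taylor's formula gives
$$g(z_n(\theta))/r_n=a_n+\theta b_n+\theta^2c_n+o(1),$$
where $\|a_n\|=1$, $(c_n)$ is bounded and $a_n+b_n+c_n\to0$. Along a subsequence, $\|g(z_n(\theta))\|^2/r_n^2$ therefore converges to a nonnegative polynomial $p(\theta)$ of degree at most four, with $p(0)=1$ and $p(1)=0$.

The polynomial $p-1$ has at least two roots of odd multiplicity. Its degree is at most four, so one of them, $\theta_0$, is simple. Put $z_n=z_n(\theta_0)$ along the subsequence and $z_n=x_n$ elsewhere. If $(z_n)$ were equivalent to a critical sequence, then (8), with $F\equiv\{0\}$ and $\alpha=1$, would give
$$\sqrt{p(\theta)}\ge1-M\tau^2(\theta-\theta_0)^2\qquad(\theta\in\mathbb R).$$
This forces $p'(\theta_0)=0$, a contradiction. □

### 3.3 Sharpness of the assumptions

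In the examples we use the Fréchet normal cone.

**Example 10** (smoothness and semialgebraicity). Let $\gamma<1$ and $p=1/\gamma$. Put $t_n=2^{-n}$, $\rho_n=4^{-n}$, and
$$b(\xi)=(1-\xi^2)_+^p,\qquad\chi_n(s)=s+\frac{\sin2\pi ns}{2\pi n},\qquad f(x)=\sum_{n\ge2}\rho_n^p\,\chi_n\Big(b\Big(\frac{x-t_n}{\rho_n}\Big)\Big).$$
The summands have disjoint supports. For each $\sigma<p$, the Hölder $C^\sigma$ norm of the $n$th summand is at most $\rho_n^{p-\sigma}$ times a polynomial in $n$. Hence $f\in C^\sigma$ for all $\sigma<p$.

Let $G(x)=f(x)+\mathbb R_+$, $\bar x=0$ and $u=1$. We have $s/2\le\chi_n(s)\le2s$ for $s\ge0$. So, at $x=t_n+\rho_n\xi$ with $|\xi|<1$,
$$d(x,S)=\rho_n(1-|\xi|)\le(2f(x))^\gamma .$$
Thus $G$ is $\gamma$-subregular.

The sequence $(t_n)$ is critical, since $f'(t_n)=0$ and $\psi(t_n)=\rho_n=o(t_n)$. Any lower neighbour has the form $t_n+\rho_n\xi_n$, with $b(\xi_n)$ bounded away from $0$. The derivative $\chi_n'$ vanishes at all points $(j+\frac12)/n$, and $b$ maps each half of $[-1,1]$ homeomorphically onto $[0,1]$. Changing $\xi_n$ by $o(1)$ therefore gives a zero of $f'$, and changes $f$ by $o(\rho_n^p)$. Hence $(t_n)$ is saturated.

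Taking $g=f$ and $F\equiv\mathbb R_-$, we see that Theorem 7 fails whenever $(1+\alpha)\gamma<1$ in (a), and whenever $k\gamma<1$ in (b).

If $\gamma<1/2$, then $f\in C^2$, and $f(x)+Mx^2$ is convex for large $M$. The same $G$ equals $g-F$ with
$$g(x)=-Mx^2,\qquad F(x)=(-\infty,-f(x)-Mx^2].$$
So no additional smoothness of $g$ extends (a) to $\gamma<1/2$, and semialgebraicity cannot be omitted from (b).

**Example 11** (finite dimension). Let $X=\mathbb R\times\ell^2$, with basis $e_0,e_1,\dots$ of $\ell^2$. Let $(c_j)_{j\ge1}$ be a dense sequence in $(0,1]$ with $c_1=1$. Consider the equation $g=0$ for the nonnegative polynomial
$$g(t,z)=\|z\|^4-\sum_{j\ge0}z_j^4+(\|z\|^2-t^4)^2+\sum_{j\ge1}(c_jt^6+t^8)z_j^2 ,$$
with $\bar x=0$, $u=(1,0)$ and $\gamma=1/6$. It vanishes at $(t,\pm t^2e_0)$.

Let $0<t<1$, $z=t^2\xi$ and $e=d(\xi,\{\pm e_0\})$. Since $e\le|\|\xi\|^2-1|+2(\sum_{j\ge1}\xi_j^2)^{1/2}$, we have $g\ge t^{12}e^2/5$. If $\|\xi\|\le2$, this gives $d((t,z),S)^6\le405\,g$. If $\|\xi\|\ge2$, then $g\ge\|z\|^4/2$ and $d((t,z),S)\le2\|z\|$. Hence $g$ is $1/6$-subregular in direction $u$.

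For small $t>0$ put $w_j(t)=(t,ae_j)$, where $a>0$ and $a^2=t^4-(c_jt^6+t^8)/2$. At this point, uniformly in $j\ge1$,
$$D_zg=0,\qquad\partial_tg=O(t^9),\qquad g=c_jt^{10}+O(t^{12}).$$
So $(w_{j_n}(t_n))$ is critical whenever $t_n\to0^+$ and $\liminf c_{j_n}>0$.

Let $(t_n,z^n)$ be a lower neighbour of $(w_1(1/n))$. Then $nt_n\to1$ and $\|z^n\|=O(t_n^2)=o(t_n^{5/3})$. Choose $j_n$ with $c_{j_n}-g(t_n,z^n)/t_n^{10}\to0$. The critical sequence $(w_{j_n}(t_n))$ is equivalent to this neighbour. Thus $(w_1(1/n))$ is saturated, and (b) does not extend to Hilbert spaces $X$.

## 4 Conditions along a subspace and subregularity of order $1/k$

Theorem 5 does not ask for a decrease of the residual. The required neighbours can therefore come from a purely qualitative property. Let $L\neq\{0\}$ be a closed subspace of $X$. We say that $G$ satisfies the *minimum principle along $L$* if, for all $x$ near $\bar x$,
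$$\inf\{\varphi(x+z):z\in L,\ \|z\|=t\}\le\varphi(x)\qquad(0<t<d(x,S)). \tag{10}$$
Under (10), all critical sequences close to a subspace transversal to $L$ can be ignored, even though that subspace need not consist of solutions.

**Corollary 12.** *In the setting of Theorem 5, let $V$ be a closed subspace with $d(z,V)\ge c\|z\|$ on $L$ for some $c>0$, and assume (10). If no critical sequence satisfies $\psi(x_n)=o(d(x_n-\bar x,V))$, then $G$ is $\gamma$-subregular in direction $u$.*

*Condition (10) holds automatically if $L$ is not an Asplund space and $G=g-C$, where $g$ is $C^1$ and $C$ is a closed convex subset of a Hilbert space.*

*Proof.* Suppose that subregularity fails. Take the sequence $(x_n)$ of Theorem 5 and put $\rho_n=\psi(x_n)$. Its subsequences are critical, so $d(x_n-\bar x,V)\le M\rho_n$ for some $M$.

Fix $R\in\mathbb N$. By (4) and (10), there are $z_n\in x_n+L$ with $\|z_n-x_n\|=R\rho_n$ and $\psi(z_n)\le(1+1/n)\rho_n$. By (3), they form a lower neighbour with $\psi(z_n)/\rho_n\to1$. Saturation gives a critical sequence $(w_n^R)$ with
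$$\liminf_n\frac{d(w_n^R-\bar x,V)}{\psi(w_n^R)}\ge cR-M .$$
For sufficiently large indices $n_R$, the diagonal sequence $(w^R_{n_R})_R$ is critical and violates the hypothesis.

The last assertion uses the bump function argument of Bonic and Frampton [3]. Here $\varphi^2$ is $C^1$. If (10) fails at $(x,t)$, take $a$ strictly between its two sides. The function equal to $(a^2-\varphi(x+z)^2)_+^2$ for $\|z\|<t$, and to $0$ elsewhere, is a nonzero $C^1$ function on $L$ with bounded support. A Banach space with such a function is Asplund [5]. □

We now apply Lemma 3 inside finite-dimensional slices. Consider the system
$$g_i(x)=0\quad(1\le i\le l),\qquad g_i(x)\le0\quad(l<i\le m), \tag{11}$$
where $g:X\to\mathbb R^m$ is continuous, is $C^k$ near $\bar x$ with $k\ge1$, and satisfies $g(\bar x)=0$. Thus $G=g-C$ with $C=\{0\}^l\times\mathbb R_-^{m-l}$, and $\varphi=d(g(\cdot),C)$ in the Euclidean norm.

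Let $L\subset X$ have finite dimension $d\ge1$, and fix a basis of $L$. Let $\mathcal P$ be the space of polynomials on $L$ of degree at most $k-1$. For every nonempty $I$ with $\{1,\dots,l\}\subset I\subset\{1,\dots,m\}$, define:

- $\mathcal F_I$, the family consisting of the functions $g_i$, $i\in I$, and the minors of order $|I|$ of their Jacobian matrix $D_Lg_I$ along $L$ (there are no such minors if $|I|>d$);
- $J_I\subset\mathcal P$, the span of the Taylor polynomials of degree $k-1$ at $0$ of the functions $z\mapsto q(z)f(\bar x+z)$, with $q\in\mathcal P$ and $f\in\mathcal F_I$.

Our rank condition is
$$\dim(\mathcal P/J_I)\le k-1\quad\text{for all such }I. \tag{12}$$
It involves only derivatives at $\bar x$ along $L$, of order at most $k$. If $g$ is $C^\infty$ and the Taylor series along $L$ of each family $\mathcal F_I$ generate an ideal of codimension at most $\nu$, then (12) holds with $k=\nu+1$. For one constraint, this codimension is the Tjurina number of $g$ restricted to $\bar x+L$.

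**Theorem 13.** *Let $X$ be a Banach space and assume (12). The system (11) is $1/k$-subregular in direction $u$ if and only if there are $\tau,\delta>0$ such that*
$$d(x,S)\le\tau\varphi(x)^{1/k}$$
*at those points $x\in U_\delta$ which locally minimize $\varphi$ on $x+L$. In particular, it is $1/k$-subregular in direction $u$ if, for some $\delta>0$, all these points are solutions.*

For a single function and a line $L$, the idea of testing an error bound where a partial derivative vanishes is known from the work of Hà; see [9].

*Proof.* Necessity is clear. Assume that the estimate holds at the indicated minimizers but that subregularity fails. Take a floor sequence $(x_n)$ for $\psi=\varphi^{1/k}$, and put $\rho_n=\psi(x_n)$.

*Step 1: separated, almost stationary points.* Fix $R\in\mathbb N$. For large $n$, the sphere of radius $R\rho_n$ about $x_n$ in $x_n+L$ contains a point $z_n$ with $\psi(z_n)\le\rho_n$. Otherwise, along a subsequence, the minimum of $\psi$ on the corresponding compact ball would be attained in its interior, at a point of $U_\delta$. The assumed estimate would then give $d(x_n,S)\le(R+\tau)\rho_n$, contrary to (4).

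By (3) and Lemma 3(ii), $(z_n)$ is a floor sequence and $\psi(z_n)/\rho_n\to1$. Choose $\delta_n\to0^+$ with $\varphi\ge(1-\delta_n^2)\varphi(z_n)$ on $\bar B(z_n,\rho_n)$. Let $w_n$ minimize
$$w\mapsto\varphi(w)+\delta_n\frac{\varphi(z_n)}{\rho_n}\|w-z_n\|$$
on $\bar B(z_n,\rho_n)\cap(x_n+L)$. Then $\|w_n-z_n\|\le\delta_n\rho_n$ and $0<\varphi(w_n)\le\rho_n^k$. Since $\varphi$ is $C^1$ near $w_n$, we get $\|D_L\varphi(w_n)\|=o(\rho_n^{k-1})$.

Let $I$ consist of the indices of the equalities and of the inequalities violated at $w_n$. Then
$$\varphi(w_n)=\|g_I(w_n)\|,\qquad D_L\varphi(w_n)=D_Lg_I(w_n)^*\frac{g_I(w_n)}{\|g_I(w_n)\|}.$$
So a combination of the rows of the bounded matrix $D_Lg_I(w_n)$, with a unit coefficient vector, is $o(\rho_n^{k-1})$. The same estimate follows for its minors of order $|I|$. Hence
$$f(w_n)=o(\rho_n^{k-1})\qquad(f\in\mathcal F_I). \tag{13}$$

Carry this out for $R=1,\dots,k2^m$, and pass to a subsequence on which $I$ depends only on $R$. Some $k$ of these radii share the same $I$. We obtain points $x_n+\zeta_n^j$, $j=1,\dots,k$, which satisfy (13) and
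$$\zeta_n^j\in L,\qquad\|\zeta_n^j\|=O(\rho_n),\qquad\|\zeta_n^i-\zeta_n^j\|\ge\rho_n/2\quad(i\ne j).$$

*Step 2: interpolation.* Let $E_n\subset\mathcal P^*$ be spanned by the evaluations at $\zeta_n^1,\dots,\zeta_n^k$. Fix an inner product on $L$, with norm $|\cdot|$. The Lagrange polynomials
$$z\mapsto\prod_{i\ne j}\frac{\langle z-\zeta_n^i,\zeta_n^j-\zeta_n^i\rangle}{|\zeta_n^j-\zeta_n^i|^2}$$
belong to $\mathcal P$ and have coefficients $O(\rho_n^{1-k})$. Therefore $\dim E_n=k$, and every bounded sequence $\lambda_n\in E_n$ has the form
$$\lambda_n(q)=\sum_{j=1}^k a_n^j\,q(\zeta_n^j),\qquad a_n^j=O(\rho_n^{1-k}). \tag{14}$$
Along a subsequence, $E_n$ converges to a $k$-dimensional subspace $E\subset\mathcal P^*$.

Take $q\in\mathcal P$ and $f\in\mathcal F_I$. Let $T_n$ and $T$ be the Taylor polynomials of degree $k-1$ at $0$ of $q(z)f(x_n+z)$ and $q(z)f(\bar x+z)$, respectively. As $f$ is $C^{k-1}$, we have $T_n\to T$. By Taylor's formula and (13),
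$$T_n(\zeta_n^j)=q(\zeta_n^j)f(x_n+\zeta_n^j)+o(\rho_n^{k-1})=o(\rho_n^{k-1}).$$
Given $\lambda\in E$, choose $\lambda_n\in E_n$ converging to $\lambda$. Then (14) gives $\lambda(T)=\lim\lambda_n(T_n)=0$. Thus $E$ annihilates $J_I$, so $\dim(\mathcal P/J_I)\ge k$. This contradicts (12). □

**Example 14.** Let $k\ge2$, and let $h(t)=e^{-1/t^2}$ with $h(0)=0$. On $\mathbb R\times\mathbb R^d$, consider
$$g(t,z)=h(t)-z_1^k+z_2^2+\dots+z_d^2\le0,$$
with $\bar x=0$, $u=(1,0)$ and $L=\{0\}\times\mathbb R^d$. The quotient in (12) has the basis $1,z_1,\dots,z_1^{k-2}$, and $g(t,\cdot)$ has no local minimizer. Theorem 13 gives subregularity of order $1/k$.

This order is the best possible. Indeed, for small $t>0$ we have $h(t')\ge h(t)/2$ whenever $|t'-t|\le h(t)^{1/k}$. Hence $d((t,0),S)\ge(h(t)/2)^{1/k}$.

By Theorem 7(b), the hypothesis of Theorem 5 holds for $\gamma=1/k$. On the other hand, $h'(t)=2t^{-3}h(t)$, so $(1/n,0)$ is critical for *every* $\gamma\in(0,1]$. Condition (2) therefore gives no order at all.

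## 5 Application: tangent vectors to the solution set

Let $T(S,\bar x)$ be the contingent cone to $S$ at $\bar x$. The argument of [14, Proposition 34] now applies under the conditions obtained above.

**Corollary 15.** *(i) In the setting of Theorem 5, suppose that there is no saturated critical sequence of order $\gamma$ in direction $u$. Then*
$$u\in T(S,\bar x)\iff\liminf_{t\downarrow0,\ u'\to u}t^{-1/\gamma}\,d(0,G(\bar x+tu'))=0 .$$

*(ii) Suppose that the system (11) satisfies (12) and the estimate at local minimizers in Theorem 13. Let $P$ be the Taylor polynomial of $g$ of degree $k$ at $\bar x$. Then*
$$u\in T(S,\bar x)\iff\liminf_{t\downarrow0,\ u'\to u}t^{-k}\,d(P(\bar x+tu'),C)=0 .$$

*Proof.* In (i), the forward implication follows from the definition of $T(S,\bar x)$. Conversely, let $t_n\downarrow0$ and $u_n\to u$ satisfy $d(0,G(\bar x+t_nu_n))=o(t_n^{1/\gamma})$. Theorem 5 gives $d(\bar x+t_nu_n,S)=o(t_n)$, so $u\in T(S,\bar x)$.

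For (ii), use Theorem 13 in place of Theorem 5, and note that $g(\bar x+tu')-P(\bar x+tu')=o(t^k)$ uniformly for bounded $u'$. □
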